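# Tight Rates for Private Bandit Mirror Descent without Added Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial bandit algorithms sample their actions at random. We determine how much differential privacy this randomness alone provides for batched mirror descent with an arbitrary convex potential, a family that contains EXP3, Tsallis-entropy and log-barrier algorithms. The answer depends on the baseline $b$ that turns a loss $\ell\in[0,1]$ into a gain $b-\ell$. Up to logarithmic factors, the best regret in this family under $(\varepsilon,T^{-2})$-privacy is $T$ for $b=0$, is $\sqrt{KT/\varepsilon}$ for $b=1$, and is $\sqrt{KT}+T^{1/3}(K/\varepsilon)^{2/3}$ for $b=2$. The last lower bound assumes a mild condition on the first update. Thus the leakage that Asi, Raman and Talwar observed in EXP3 affects every regularizer. Shifting the losses by a constant removes it and, under approximate privacy, improves polynomially on their $O(\sqrt{KT/\varepsilon})$ bound.

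## 1 Introduction

An adversarial bandit learner chooses one of $K$ arms in each of $T$ rounds. It pays, and sees, only the loss of that arm, and it is compared with the best fixed arm. When each loss comes from a different person, the published actions should reveal little about any one loss. Differential privacy formalizes this requirement.

The best regret bound we know of for this problem is $O(\sqrt{KT/\varepsilon})$, due to Asi, Raman and Talwar (2025). They average losses over batches and add Laplace noise. They also ask whether EXP3 could rely on its own sampling instead, as exponential weights can under full information, and they find an obstacle. Changing one loss changes all later importance weights, and along an alternating sequence of actions the two runs separate rapidly.

That example concerns one algorithm and one very unlikely action sequence. It leaves open whether the leakage occurs on typical runs, whether another regularizer avoids it, and what regret is possible without noise.

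**Main Contributions.** We answer these questions for mirror descent with any convex potential and any batch size, run on importance-weighted gains $b-\ell$ (Algorithm 1). In the usual regret analysis, the choice of $b\in[0,2]$ affects only constants. Under privacy it determines the exponent. For $b\in[1,2]$, define

$$\rho_b:=\sqrt{KT}+\min\left\{\sqrt{\frac{KT}{\varepsilon}},\ \left(\frac{K^2T}{(b-1)\varepsilon^2}\right)^{1/3}\right\},$$

with the convention $1/0=\infty$. We prove three results.

1. **On losses, every regularizer leaks.** For fixed $b<1$, every $(1,T^{-2})$-private member of the family has regret $\Omega(T/\log^4T)$ (Theorem 5).
2. **On gains, sampling alone gives faster rates.** For $b\in[1,2]$, an explicit potential achieves regret $\tilde O(\rho_b)$ under $(\varepsilon,\delta)$-privacy (Theorem 1). With $b=2$, the regret is $\tilde O(\sqrt{KT})$ for all $\varepsilon\ge (K/T)^{1/4}$.
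3. **These rates cannot be improved within the family.** Every potential and batch size has regret $\Omega(\rho_b/\log T)$ under $(\varepsilon,T^{-2})$-privacy (Theorem 7). For $b>1$ we assume that a first batch of maximal losses does not cut any arm's probability by more than half.

| Algorithm | Added noise | Privacy | Regret, up to logarithms | $K=2$, $\varepsilon=T^{-1/2}$ |
|---|---|---|---|---|
| Asi et al. (2025) | Laplace | pure | $O(\sqrt{KT/\varepsilon})$ | $T^{3/4}$ |
| Best potential, $b=0$ | none | approximate | $\Theta(T)$ | $T$ |
| Best potential, $b=1$ | none | approximate | $\Theta(\sqrt{KT/\varepsilon})$ | $T^{3/4}$ |
| Best potential, $b=2$ | none | approximate | $\Theta(\sqrt{KT}+T^{1/3}(K/\varepsilon)^{2/3})$ | $T^{2/3}$ |

*Table 1: Rates for $K/T\le\varepsilon\le1$ and $\delta=T^{-2}$. The last three rows are proved here, the last under the condition in item 3.*

### 1.1 Related Works

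**Mirror Descent for Bandits.** EXP3 is due to Auer et al. (2002). The family we study is the Implicitly Normalized Forecaster of Audibert and Bubeck (2009), with the potentials of Audibert et al. (2014) and the batching of Arora et al. (2012). Our upper bound combines entropy with a log-barrier, an idea of Bubeck et al. (2018). Chung et al. (2021) showed that baselines change the dynamics of policy gradient methods in ways that variance does not explain.

**Private Adversarial Bandits.** Agarwal and Singh (2017) and Tossou and Dimitrakakis (2017) obtained regret $\tilde O(\sqrt{KT}/\varepsilon)$, which Asi et al. (2025) improved. Chen et al. (2026) match the improved rate up to logarithms while adapting to stochastic losses. Stochastic instances give lower bounds of order $\sqrt{KT}+K/\varepsilon$ (Azize and Basu, 2022). Asi et al. (2025, Section 5.2) give an $\Omega(\sqrt{T/\varepsilon})$ barrier for two-armed, purely private algorithms that abandon a bad arm quickly. Our lower bounds also concern a class of algorithms, but they allow approximate privacy and give the dependence on $K$.

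**Privacy without Added Noise.** The closest earlier proposal is by Tossou and Dimitrakakis (2017), who claim regret $\tilde O(T^{2/3}\sqrt K/\varepsilon^{1/3})$ for batched EXP3 without noise. Asi et al. could not verify this claim, and we do not use it. We note that the claim concerns $b=1$, whereas the example of Asi et al. has $b=0$. Ou et al. (2024) analyze the intrinsic privacy of Thompson sampling. Contraction also drives privacy amplification by iteration (Feldman et al., 2018), where noise is added and intermediate iterates are hidden. In our setting every action is public.

## 2 Preliminaries

### 2.1 Notation

Throughout, $2\le K\le T$, logarithms are natural, and constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We write $e_j$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, $z^+=\max\{z,0\}$, and $\operatorname{osc}(x)=\max_jx(j)-\min_jx(j)$.

### 2.2 The Adversarial Bandit Problem

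An oblivious adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^K$. If the learner plays $a_1,\dots,a_T$, its worst-case expected regret is

$$R=\sup_{\ell_{1:T}}\Big(\mathbb E\sum_t\ell_t(a_t)-\min_j\sum_t\ell_t(j)\Big).$$

**Definition 1 (Potential).** A potential is a convex $C^1$ function $\phi:(-\infty,x_{\max})\to(0,\infty)$, where $0<x_{\max}\le\infty$, such that $\phi'>0$, $\phi(0)=1/K$, and $\phi(x)\to\infty$ as $x\to x_{\max}$.

> **Algorithm 1: Batched mirror descent with a baseline**
>
> **Input:** potential $\phi$, baseline $b\in[0,2]$, batch size $\tau\in[T]$. Set $x_1=0\in\mathbb R^K$.
>
> For each batch $r=1,\dots,\lceil T/\tau\rceil$:
> 1. Set $p_r(j)=\phi(x_r(j))$, draw $I_r\sim p_r$, and play $I_r$ throughout the batch.
> 2. Let $g_r$ be $b$ minus the average observed loss.
> 3. Set $\tilde x_r=x_r+\frac{g_r}{p_r(I_r)}e_{I_r}$.
> 4. Set $x_{r+1}=\tilde x_r-s_r\mathbf 1$, where $s_r$ is the unique number with $\sum_j\phi(x_{r+1}(j))=1$.

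The learning rate and any uniform exploration are part of $\phi$, which may depend on $K,T,\varepsilon,\delta$. For example:

- EXP3 with mixing $\gamma<1$ has $\phi(x)=((1-\gamma)e^{\eta x}+\gamma)/K$.
- The $\frac12$-Tsallis entropy gives $\phi(x)=(\sqrt K-\eta x)^{-2}$.
- The log-barrier gives $\phi(x)=(K-\eta x)^{-1}$.

We write $n=\lfloor T/\tau\rfloor$ for the number of complete batches.

### 2.3 Differential Privacy

**Definition 2.** Two loss sequences are neighbors if they differ in one round. An algorithm is $(\varepsilon,\delta)$-differentially private if, for all neighbors $\ell,\ell'$, the laws $\mathbb P,\mathbb P'$ of its action sequence satisfy $\mathbb P'(E)\le e^\varepsilon\mathbb P(E)+\delta$ for every event $E$.

For Algorithm 1, the action sequence is equivalent to the *transcript* $(I_1,I_2,\dots)$. A transcript and a loss sequence determine all the states $x_r$, and the transcript has probability $\prod_rp_r(I_r)$. Primed quantities such as $x'_r$ are computed from $\ell'$ along the *same* transcript.

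## 3 Faster Rates without Added Noise

Define the potential $\phi_\eta:\mathbb R\to(0,\infty)$ through its inverse,

$$\phi_\eta^{-1}(p)=\frac1\eta\Big(\log(Kp)+1-\frac1{Kp}\Big).$$

It corresponds to the regularizer $\Psi(p)=\frac1\eta\sum_j(p_j-\frac1K)\log(Kp_j)$, a multiple of the symmetrized relative entropy to the uniform distribution.

**Theorem 1 (Upper bound).** Let $b\in[1,2]$, $\varepsilon\in[K/T,1]$ and $\delta\in(0,1)$. For suitable $\eta$ and $\tau$, Algorithm 1 with potential $\phi_\eta$ is $(\varepsilon,\delta)$-differentially private and has regret

$$O\big(\rho_b\,\log T\,\log^{2/3}(e/\delta)\big).$$

At $b=2$, the privacy term is smaller than $\sqrt{KT/\varepsilon}$ by a factor of $(\varepsilon T/K)^{1/6}$. For moderate $\varepsilon$, batching is unnecessary too.

**Corollary 2 (No noise and no batching).** Let $T\ge16K$, $b=2$, $\tau=1$ and $\eta=1/\sqrt{KT}$. Algorithm 1 with potential $\phi_\eta$ has regret at most $(2\log T+6)\sqrt{KT}$. It is $(\varepsilon,\delta)$-differentially private whenever $12(K/T)^{1/4}\log(e/\delta)\le\varepsilon\le1$.

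### 3.1 Proof of Theorem 1

Suppose a changed loss makes some arm more likely. When that arm is next played, its gain is divided by a larger probability. If the gain is positive, the arm advances less, which partly undoes the change. We show that the information revealed by later actions is paid for by this contraction.

The next two lemmas concern $\phi_\eta$ with $\tau\le T/(16K)$ and $\eta=\sqrt{\tau/(KT)}$. They are proved in Appendix A.

**Lemma 3 (Privacy guarantee).** Let $b\in[1,2]$ and

$$\theta=\frac1\tau\min\left\{2,\ \frac{12}{\sqrt{b-1}}\Big(\frac{K\tau}{T}\Big)^{1/4}\right\}.$$

Algorithm 1 is $(\varepsilon,\delta)$-differentially private whenever $\theta\log(e/\delta)\le\varepsilon\le1$.

**Lemma 4 (Utility guarantee).** For every $b\in[0,2]$, the regret is at most $(2\log T+6)\sqrt{KT\tau}$.

Corollary 2 is the case $\tau=1$. For Theorem 1, put $\Lambda=\log(e/\delta)$ and

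$$\tau=\left\lceil\min\left\{\frac{2\Lambda}\varepsilon,\ \Big(\frac{12\Lambda}{\varepsilon}\Big)^{4/3}\Big(\frac{K}{(b-1)^2T}\Big)^{1/3}\right\}\right\rceil .$$

Then $\theta\Lambda\le\varepsilon$ and $\sqrt{KT\tau}=O(\rho_b\Lambda^{2/3})$. If $\tau\le T/(16K)$, the lemmas apply. Otherwise the claimed bound is $\Omega(T)$, and we take $\eta=1/(4K)$ with a single batch, which is perfectly private. ∎

## 4 Barriers for Every Potential

### 4.1 On the Hardness of Privacy with Losses

When gains are negative, the feedback described in Section 3.1 amplifies a change. No potential avoids this while keeping low regret.

**Theorem 5 (Losses leak).** Let $b\in[0,1)$. For every potential and batch size, if Algorithm 1 is $(1,T^{-2})$-differentially private, then

$$R=\Omega\left(\frac{(1-b)\,T}{\log^4T}\right).$$

In the hard instance, all arms have equal losses. An observer recomputes the states from the published actions under each of two neighboring loss sequences. Under the true sequence, the state is a martingale up to a common shift, so it stays near zero. Under the false one, its error grows exponentially until it is far from zero. This test distinguishes the neighbors with probability $1-o(1)$.

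The same test shows what happens to Corollary 2 when only the baseline is changed.

**Proposition 6.** Run the algorithm of Corollary 2 with $b=0$. Its regret bound is unchanged. However, there is an absolute constant $C$ such that, for $T\ge CK\log^4K$, it is $(\varepsilon,\frac12)$-differentially private only if $\varepsilon=\Omega((T/K)^{1/4})$.

### 4.2 Limits of Mirror Descent with Gains

**Definition 3.** For $b\ge1$, the pair $(\phi,b)$ is *cautious* if an update from $x_1=0$ with the smallest gain, $b-1$, leaves every arm with probability at least $1/(2K)$.

This only excludes algorithms that move sharply towards an arm after one batch in which it had maximal loss. It holds for every potential when $b=1$, for EXP3 when $\eta(b-1)K\le1$, and for the algorithms of Theorem 1 (Appendix A).

**Theorem 7 (Lower bound).** Let $b\in[1,2]$, let $(\phi,b)$ be cautious, and let $\varepsilon\in[K/T,1]$. For every batch size, if Algorithm 1 is $(\varepsilon,T^{-2})$-differentially private, then $R=\Omega(\rho_b/\log T)$.

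The state can forget a changed loss only through differences between the sampling distributions of the two runs. Privacy limits those differences, so the change persists for many batches. Low regret forces $\phi$ to be steep, so each of these batches reveals information. The results of this section are proved in Appendix C.

In particular, Theorem 7 rules out the additive rate $\tilde O(\sqrt{KT}+K/\varepsilon)$ for this family. Our lower bounds do not cover added noise, time-varying potentials, or non-separable regularizers. Extending them to the last two is a natural next step.

## Appendix A: Proof of Lemmas 3 and 4

Here $\phi=\phi_\eta$ and $K\eta\le1/4$. We have $\phi'=\sigma\circ\phi$, where $\sigma(p)=\eta Kp^2/(1+Kp)$. Observe that

$$\frac{\sigma(p)}p\text{ is increasing and at most }\eta,\qquad\frac{\sigma(p)}{p^2}\text{ is decreasing and at most }K\eta.\tag{1}$$

Thus both $\phi$ and $1/\phi$ are convex. The tangent inequality for $1/\phi$ gives, for $p=\phi(x)$ and every $t\in\mathbb R$,

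$$\frac{p}{\phi(x+t)}\ge1-t\,\frac{\sigma(p)}p.\tag{2}$$

Within one batch we drop the index $r$ and write $p_j=p_r(j)$, $\tilde p_j=\phi(\tilde x_r(j))$, $q_j=p_{r+1}(j)$ and $\sigma_j=\sigma(p_j)$. Let $\alpha=g\sigma_I/p_I^2\le1/2$. By (2),

$$\tilde p_I\le\frac{p_I}{1-\alpha}\le2p_I.\tag{3}$$

If $g\ge0$, then $s\ge0$ and $q_j\le\tilde p_j$ for all $j$. In a first batch with gain $b-1\in[0,1]$ we have $\alpha\le1/4$, so $q_I\le4/(3K)$. Each other arm then has probability at least $2/(3K)$. Hence $(\phi_\eta,b)$ is cautious.

### A.1 Proof of Lemma 3

Let $\ell,\ell'$ differ in a round of batch $r_0$. We may assume that this is not the last batch. For $\lambda\in[0,1]$, let $\mathbb P_\lambda$ be the law of the transcript under $(1-\lambda)\ell+\lambda\ell'$.

Along a fixed transcript the states are smooth in $\lambda$. Put $d_r=\partial_\lambda x_r$, which vanishes for $r\le r_0$. Differentiating $\sum_jp_j=1$ gives $\sum_j\sigma_jd_r(j)=0$. With $\Sigma=\sum_j\sigma_j$, define

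$$V_r=\sum_j\sigma_jd_r(j)^2,\qquad J_r=\sum_j\frac{\sigma_j^2d_r(j)^2}{p_j},\qquad U_r=\frac{\sigma_I}{p_I\Sigma}J_r.$$

The quantity $J_r$ is the Fisher information about $\lambda$ in the action $I_r$, given the past.

**Step 1: contraction.** We claim that along every transcript,

$$V_{r_0+1}\le V^*:=\frac{4K\eta}{\tau^2},\qquad V_{r+1}\le V_r-\frac{b-1}8U_r\quad(r>r_0).\tag{4}$$

Let $\tilde d=\partial_\lambda\tilde x_r$. The vector $d_{r+1}$ differs from $\tilde d$ by a multiple of $\mathbf 1$, and it has mean zero for the weights $\sigma(q_j)$. Centering minimizes a weighted sum of squares, so

$$V_{r+1}\le\sum_j\sigma(q_j)\tilde d(j)^2\le\sum_j\frac{q_j}{\tilde p_j}\,\sigma(\tilde p_j)\tilde d(j)^2,\tag{5}$$

where the second inequality uses (1). At $r=r_0$, the vector $\tilde d$ is supported on $I$ and $|\tilde d(I)|\le1/(\tau p_I)$. Since $\sigma(\tilde p_I)\le4K\eta p_I^2$, the first claim follows.

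Now let $r>r_0$. Then $\tilde d(I)=(1-\alpha)d_r(I)$, and the other coordinates are unchanged. By (1) and (3), $\sigma(\tilde p_I)\le\sigma_I/(1-\alpha)^2$. Therefore

$$\sigma(\tilde p_j)\tilde d(j)^2\le\sigma_jd_r(j)^2\quad\text{for all }j.\tag{6}$$

Convexity of $\phi$ gives

$$\frac{g\sigma_I}{p_I}\le\tilde p_I-p_I=\sum_j(\tilde p_j-q_j)\le s\sum_j\sigma(\tilde p_j)\le4s\Sigma.$$

Hence $s\ge\underline s:=(b-1)\sigma_I/(4p_I\Sigma)$. By (1), $(\sigma_j/p_j)^2\le K\eta\Sigma$ for all $j$, so

$$\frac{\sigma_I}{p_I\Sigma}\cdot\frac{\sigma_j}{p_j}\le K\eta.\tag{7}$$

In particular $\underline s\sigma_j/p_j\le1$. Apply (2) at $\tilde x_r(j)$ with $t=-s$, and use $\sigma(\tilde p_j)/\tilde p_j\ge\sigma_j/p_j$. This gives

$$\frac{q_j}{\tilde p_j}\le\frac1{1+\underline s\sigma_j/p_j}\le1-\frac{\underline s\sigma_j}{2p_j}.$$

Together with (5) and (6), we obtain $V_{r+1}\le V_r-\underline sJ_r/2$, which proves (4).

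**Step 2: the score.** The derivative in $\lambda$ of the log-probability of the transcript is $S=\sum_{r>r_0}X_r$, where $X_r=\sigma_Id_r(I)/p_I$. Under $\mathbb P_\lambda$, conditionally on the past,

$$\mathbb EX_r=0,\qquad\mathbb EX_r^2=\mathbb EU_r=J_r\le\eta V^*.$$

Let $B=2K\eta/\tau$. By (1), (4) and (7), both $X_r^2$ and $U_r$ are at most $K\eta V^*=B^2$.

Fix $0<\mu\le1/(3B)$. The sum $S$ has at most $T/\tau$ terms, and $e^z\le1+z+z^2$ for $z\le1$. Hence

$$\mathbb E_\lambda e^{\mu S}\le\exp(\mu^2\eta V^*T/\tau)=\exp(4\mu^2/\tau^2).$$

For a second bound, use Cauchy–Schwarz and the inequality $e^{-z}\le1-z/2$ on $[0,1]$. Conditionally on the past,

$$\big(\mathbb Ee^{\mu X_r-4\mu^2U_r}\big)^2\le\mathbb Ee^{2\mu X_r}\;\mathbb Ee^{-8\mu^2U_r}\le(1+4\mu^2J_r)(1-4\mu^2J_r)\le1.$$

By (4), $\sum_rU_r\le8V^*/(b-1)$ along every transcript. Thus

$$\mathbb E_\lambda e^{\mu S}\le\exp\big(32\mu^2V^*/(b-1)\big).$$

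Since $K\eta=\sqrt{K\tau/T}$, the two bounds give $\mathbb E_\lambda e^{\mu S}\le e^{\mu^2\theta^2}$. We also have $3B\le\theta$.

**Step 3: integration.** Take $\mu=\log(e/\delta)/\varepsilon\le1/\theta$. Since $z^+\le e^{\mu z-1}/\mu$,

$$\mathbb E_\lambda(S-\varepsilon)^+\le e^{-\mu\varepsilon}/\mu\le\varepsilon\delta/e.$$

For every event $E$, it follows that

$$\frac{d}{d\lambda}\mathbb P_\lambda(E)=\mathbb E_\lambda[S\,\mathbb I_E]\le\varepsilon\,\mathbb P_\lambda(E)+\varepsilon\delta/e.$$

Grönwall's inequality gives $\mathbb P_1(E)\le e^\varepsilon\mathbb P_0(E)+(e^\varepsilon-1)\delta/e\le e^\varepsilon\mathbb P_0(E)+\delta$. ∎

### A.2 Proof of Lemma 4

Let $\hat g_r=\tilde x_r-x_r$. The standard mirror descent inequality (Bubeck and Cesa-Bianchi, 2012, Chapter 5) states that, for every $u$ in the interior of the simplex,

$$\sum_{r\le n}\langle u-p_r,\hat g_r\rangle\le\Psi(u)-\Psi(p_1)+\sum_{r\le n}\int_{x_r(I_r)}^{\tilde x_r(I_r)}\big(\phi(z)-p_r(I_r)\big)\,dz.$$

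By (1) and (3), $\phi'\le2\eta p_r(I_r)$ on the interval of integration. Each integral is therefore at most $\eta g_r^2/p_r(I_r)$, whose expectation is at most $4\eta K$.

Let $j^*$ be the best arm and take $u=(1-1/T)e_{j^*}+p_1/T$. Then $\Psi(u)-\Psi(p_1)\le\log(KT)/\eta\le2\log T/\eta$. The estimates $\hat g_r$ are unbiased, and the baseline cancels in $\langle u-p_r,\cdot\rangle$. Replacing $u$ by $e_{j^*}$ costs at most $1$, and an incomplete batch costs at most $\tau$. Thus

$$R\le\frac{2\tau\log T}\eta+4\eta KT+1+\tau\le(2\log T+6)\sqrt{KT\tau}.\qquad∎$$

## Appendix B: Helper Lemmas

From now on $\phi$ is an arbitrary potential and $L=\log T$. "Large $T$" means that $T$ exceeds an absolute constant, and $o(1)$ terms are uniform in all other parameters.

Every $n$-round bandit algorithm has worst-case regret at least $\frac1{20}\min\{\sqrt{Kn},n\}$ (Auer et al., 2002, Theorem 5.1). Apply this to losses that are constant on complete batches and zero afterwards. Since $n\tau\ge T/2$, we obtain

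$$R<\frac T{40}\quad\Longrightarrow\quad R\ge\frac T{40}\sqrt{\frac Kn}\ge\frac1{40}\sqrt{KT\tau}.\tag{8}$$

Call a pair of positive numbers $(y,\kappa)$ a *window* if $\kappa y\le1/2$ and

$$\phi(x)\ge\frac1{32K},\qquad\phi'(x)\ge\kappa\,\phi(x)$$

for all $x\in[-y,y]$ in the domain of $\phi$. Privacy and low regret together produce a window, whatever the shape of $\phi$.

**Lemma 8 (Existence of a window).** Let $T$ be large and $\varepsilon\in[K/T,1]$. Suppose Algorithm 1 is $(\varepsilon,T^{-2})$-differentially private and $R\le T/L$. If $b>1$, suppose also that $(\phi,b)$ is cautious and $(b-1)\tau\varepsilon\le1/16$. Then there is a window with

$$\frac K{256\tau\varepsilon}\le y\le\frac{768R}\tau,\qquad\kappa=\frac1{65yL}.$$

*Proof.* Convexity implies that, for $y\ge0$ and $x\ge-y$,

$$\frac{\phi(x)}{\phi'(x)}\le x^++\frac1{K\phi'(-y)}.\tag{9}$$

Indeed, $\phi(x)\le1/K+x^+\phi'(x)$ and $\phi'(x)\ge\phi'(-y)$.

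*Low regret makes $\phi$ fall quickly.* Suppose $Y>0$ and $\phi(-Y)\ge1/(32K)$. Give arm 1 loss $0$ and all other arms loss $1$. By unbiasedness, for $j\ne1$,

$$\mathbb E|x_r(1)-x_r(j)|\le(b+|b-1|)(r-1)\le3(r-1).$$

So if $r-1\le Y/6$, then $x_r(1)-x_r(j)\le Y$ with probability at least $1/2$. Moreover,

$$1-p_r(1)\ge\frac1{32K}\,\#\{j\ne1:x_r(1)-x_r(j)\le Y\}.$$

This follows from monotonicity of $\phi$ when $x_r(1)\ge0$, and from $p_r(1)\le1/2$ otherwise. Thus $\mathbb E[1-p_r(1)]\ge1/128$ in these batches, and $R\ge\frac1{128}\min\{T,\tau Y/6\}$. Since $R\le T/L$, we get $Y\le768R/\tau$.

Consequently there are $0<y_0<y_1<y_2\le768R/\tau$ at which $K\phi(-y_i)$ equals $1/8$, $1/16$ and $1/32$, respectively.

*Privacy limits the slope.* By (8), $n\ge2$. Let every loss in $\ell$ equal $\min\{b,1\}$, so that every gain is $g=(b-1)^+$. Obtain $\ell'$ by shifting all first-round losses by $1/2$, in a direction that keeps them in $[0,1]$.

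By symmetry, $\mathbb P(I_2=I_1)=p_2(I_1)$ and $\mathbb P(I_2\ne I_1)=(K-1)p_2(j)$ for $j\ne I_1$. The same holds for $\mathbb P'$ and $p_2'$. All entries of $p_2$ are at least $1/(2K)$, and $T^{-2}\le\varepsilon/(KT)$. Privacy applied to these two events therefore shows that, for large $T$ and every $j$, the numbers $p_2(j)$ and $p_2'(j)$ are within a factor $1+2\varepsilon$ of each other.

Let $z_j=\min\{x_2(j),x_2'(j)\}$. Then $\phi(z_j)\ge1/(6K)$, so $z_j\ge-y_0$. Also $z_j\le x_2(j)\le gK$. By convexity and (9),

$$|x_2'(j)-x_2(j)|\le2\varepsilon\frac{\phi(z_j)}{\phi'(z_j)}\le2\varepsilon\Big(gK+\frac1{K\phi'(-y_0)}\Big).$$

On the other hand, $\operatorname{osc}(x_2'-x_2)=K/(2\tau)$. Since $g\tau\varepsilon\le1/16$, we obtain $K\phi'(-y_0)\le16\tau\varepsilon/K$. Hence

$$y_1\ge y_1-y_0\ge\frac1{16K\phi'(-y_0)}\ge\frac K{256\tau\varepsilon}.$$

*Choice of $y$.* For large $T$ we now have $y_2/y_1\le T^2$. Since

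$$\int_{y_1}^{y_2}Ky\,\phi'(-y)\,\frac{dy}y=\frac1{32},$$

some $y\in[y_1,y_2]$ has $Ky\phi'(-y)\ge1/(64L)$. By (9), $\phi/\phi'\le65yL$ on $[-y,y]$. ∎

Given a window, let $A_m$ be the set of transcripts with $\|x_r\|_\infty\le y$ for all $r\le m$. Define $A'_m$ in the same way from the states $x_r'$. Both events depend only on $I_1,\dots,I_{m-1}$.

**Lemma 9 (Confinement).** Let $(y,\kappa)$ be a window. Suppose that in each round all arms have the same loss, that $K|g_1|\le y/2$, and that $|g_r|\le h$ for $r\ge2$. Then, for $m\le n$,

$$\mathbb P(A_m^c)\le2K\exp\left(-\frac{y^2}{2^{10}Kh(hm+y)}\right).$$

*Proof.* We use Freedman's inequality (1975). A martingale started at zero, with increments at most $B$ in absolute value and total conditional variance at most $v$, reaches absolute value $t$ with probability at most $2\exp(-t^2/(2v+2Bt/3))$. Apply it to

$$M_r(j)=\sum_{u=2}^r\mathbb I_{A_u}\,g_u\Big(\frac{\mathbb I\{I_u=j\}}{p_u(j)}-1\Big),\qquad r\le m,$$

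with $B=32Kh$, $v=32Kh^2m$ and $t=y/4$. Outside an event of the stated probability, $|M_r(j)|\le y/4$ for all $r\le m$ and all $j$.

In that case we prove $A_m$ by induction. The event $A_1$ always holds. On $A_r$, the state $x_{r+1}$ equals $Kg_1e_{I_1}+M_r$ up to a multiple of $\mathbf 1$, so $\operatorname{osc}(x_{r+1})\le y$. Normalization forces $\min_jx_{r+1}(j)\le0\le\max_jx_{r+1}(j)$. Hence $A_{r+1}$ holds. ∎

**Lemma 10 (Expansion).** Let $(y,\kappa)$ be a window, $b<1$, and $0<h\le\min\{1-b,\,y/(4K)\}$. Let all losses in $\ell$ equal $b+h$, and obtain $\ell'$ by changing the first-round losses to $b$. Then, for $2\le m\le n$,

$$\mathbb P(A_m\cap A'_m)\le\frac{4y\tau}{hK}\exp\Big(-\frac{h\kappa(m-2)}8\Big).$$

*Proof.* Let $d_r=x'_r-x_r$ and $w_r=\operatorname{osc}(d_r)$, so that $w_2=hK/\tau$. Both states are normalized, so $\min_jd_r(j)\le0\le\max_jd_r(j)$. For $r\ge2$, up to a multiple of $\mathbf 1$,

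$$d_{r+1}=d_r+h\Big(\frac1{p_r(I_r)}-\frac1{p'_r(I_r)}\Big)e_{I_r}.$$

The increment has the sign of $d_r(I_r)$. Therefore $w_{r+1}\ge w_r$.

Let $i$ maximize $|d_r(i)|$, so that $|d_r(i)|\ge w_r/2$. On $A_r\cap A'_r$ we have $w_r\le4y$ and $|\log(p'_r(i)/p_r(i))|\ge\kappa w_r/2$. Since $\kappa w_r/2\le1$,

$$\Big|\frac1{p_r(i)}-\frac1{p'_r(i)}\Big|\ge\frac{1-e^{-\kappa w_r/2}}{p_r(i)}\ge\frac{\kappa w_r}{4p_r(i)}.$$

Coordinate $i$ is extreme. So if $I_r=i$, then $w_{r+1}\ge(1+z)w_r$, where $z=h\kappa/(4p_r(i))\le1$. This happens with conditional probability $p_r(i)$. Using $1/(1+z)\le1-z/2$, on $A_r\cap A_r'$ we obtain

$$\mathbb E\big[w_{r+1}^{-1}\mid I_1,\dots,I_{r-1}\big]\le(1-h\kappa/8)\,w_r^{-1}.$$

By induction, $\mathbb E[\mathbb I_{A_m\cap A'_m}w_m^{-1}]\le e^{-h\kappa(m-2)/8}/w_2$. Since $w_m\le4y$ on this event, the lemma follows. ∎

## Appendix C: Proofs of the Lower Bounds

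The first action is uniform, so $R\ge1/2$ always. It therefore suffices to prove Theorems 5 and 7 for large $T$.

### C.1 Proof of Theorem 5

Suppose that the algorithm is private and $R\le(1-b)T/L^4$. Take the window from Lemma 8 with $\varepsilon=1$. By (8) and the upper bound on $y$,

$$\sqrt{n/K}=\Omega(L^4),\qquad(1-b)\,n/y=\Omega(L^4).$$

Set $h=\min\{1-b,\ y/(L\sqrt{Kn})\}$. Then $Kh^2n\le y^2/L^2$ and $Kh=O(y/L^5)$. Let $\ell,\ell'$ be the neighbors from Lemma 10. Applying Lemma 9 to each of them gives

$$\mathbb P(A_n^c),\ \mathbb P'\big((A'_n)^c\big)\le2Ke^{-\Omega(L^2)}=o(1).$$

Furthermore,

$$h\kappa n=\frac1{65L}\min\Big\{\frac{(1-b)n}y,\ \frac1L\sqrt{\frac nK}\Big\}=\Omega(L^2).$$

In particular $y/h\le n$, so Lemma 10 gives $\mathbb P(A_n\cap A'_n)\le4Te^{-\Omega(L^2)}=o(1)$.

Thus $\mathbb P(A'_n)=o(1)$ while $\mathbb P'(A'_n)=1-o(1)$. This contradicts privacy. ∎

### C.2 Proof of Proposition 6

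The regret bound is Lemma 4. Put $N=(T/K)^{1/4}$, $y=1/\eta=KN^2$ and $\kappa=\eta/3$. Since $\phi_\eta^{-1}(1/(2K))<-1/\eta$, we have $\phi_\eta\ge1/(2K)$ on $[-y,y]$. On this interval $\phi_\eta'/\phi_\eta\ge\eta/3$, so $(y,\kappa)$ is a window.

Apply Lemmas 9 and 10 with $h=1$ and $m=\lceil KN^3\rceil$. They give

$$\mathbb P'(A'_m)\ge1-2Ke^{-\Omega(N)},\qquad\mathbb P(A'_m)\le(2K+4N^2)e^{-\Omega(N)}.$$

By assumption $N\ge C^{1/4}\log K$. For large $C$, the first probability is at least $3/4$ and the second is $e^{-\Omega(N)}$. Privacy then requires $1/4\le e^{\varepsilon-\Omega(N)}$. ∎

### C.3 Proof of Theorem 7

Let $g=b-1$ and $\delta=T^{-2}$. Since $\rho_b\le2T$, we may assume $R\le T/L$. Then (8) gives $R=\Omega(\sqrt{KT})$. If $g\tau\varepsilon>L^{-2}$, it also gives $R=\Omega(\sqrt{KT/\varepsilon}/L)$, and we are done.

So assume $g\tau\varepsilon\le L^{-2}$ and take the window from Lemma 8. Let all losses in $\ell$ equal $1$. Obtain $\ell'$ by lowering the first-round losses by $2^{-10}$. Set

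$$w=\frac K{2^{10}\tau}\le\frac y4,\qquad m=\min\left\{n,\ \left\lfloor\frac K{(g\tau\varepsilon L)^2}\right\rfloor\right\}.$$

For large $T$ we have $m\ge2$.

**Step 1: both states stay in the window.** The lower bound on $y$ gives $Kg=O(y/L^2)$ and $Kg^2m=O(y^2/L^2)$. Also $Kg'_1=Kg+w\le y/2$. By Lemma 9, both $\mathbb P(A_m^c)$ and $\mathbb P'((A'_m)^c)$ are $o(1)$. By privacy, $\mathbb P((A'_m)^c)=o(1)$ as well.

**Step 2: privacy bounds the total Hellinger distance.** All expectations below are under $\mathbb P$. Define

$$H_r^2=\sum_j\Big(\sqrt{p_r(j)}-\sqrt{p'_r(j)}\Big)^2,\qquad Z_r=\prod_{u<r}\frac{p'_u(I_u)}{p_u(I_u)}.$$

We have $\mathbb E\sqrt{Z_{r+1}}=\mathbb E[\sqrt{Z_r}(1-H_r^2/2)]$. Summing gives the usual Hellinger identity

$$\sum_{r\le m}\mathbb E\big[\sqrt{Z_r}H_r^2\big]=\sum_{\omega\in[K]^m}\Big(\sqrt{\mathbb P(\omega)}-\sqrt{\mathbb P'(\omega)}\Big)^2.$$

For $u\ge v\ge0$,

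$$(\sqrt u-\sqrt v)^2\le(e^{\varepsilon/2}-1)^2v+(u-e^\varepsilon v)^+,$$

because the left side is increasing and $1$-Lipschitz in $u$. By privacy, the right side of the identity is therefore at most $\varepsilon^2/2+2\delta\le\varepsilon^2$.

Let $F$ be the event that $Z_r<1/4$ for some $r\le m$. Splitting according to the first such $r$ shows that $\mathbb P'(F)\le\mathbb P(F)/4$. Privacy then gives $\mathbb P(F)\le4\delta$.

Put $G_r=A_r\cap A'_r\cap\{Z_u\ge1/4\text{ for all }u\le r\}$. This event depends only on $I_1,\dots,I_{r-1}$. We have shown that

$$\mathbb P(G_m)=1-o(1),\qquad\sum_{r\le m}\mathbb E\big[\mathbb I_{G_r}H_r^2\big]\le2\varepsilon^2.\tag{10}$$

**Step 3: the change persists.** Let $k=I_1$, and let $k'$ be the smallest arm other than $k$. Put $d_r=x'_r-x_r$ and $D_r=d_r(k)-d_r(k')$, so that $D_2=w$. For every arm $j$,

$$|p_r(j)-p'_r(j)|\le H_r\Big(2\sqrt{p'_r(j)}+H_r\Big).$$

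On $G_r$ we have $p'_r(j)\ge1/(32K)$. So, on this event and for $r\ge2$,

$$\mathbb E\big[|D_{r+1}-D_r|\ \big|\ I_1,\dots,I_{r-1}\big]=g\sum_{j\in\{k,k'\}}\frac{|p_r(j)-p'_r(j)|}{p'_r(j)}=O\big(g\sqrt KH_r+gKH_r^2\big).$$

By Cauchy–Schwarz, (10), and the choice of $m$,

$$\mathbb E\Big[\mathbb I_{G_m}\sum_{r=2}^{m-1}|D_{r+1}-D_r|\Big]=O\big(g\varepsilon\sqrt{Km}+gK\varepsilon^2\big)=O(w/L).$$

By Markov's inequality, with probability $1-o(1)$ the event $G_m$ holds and $D_r\ge w/2$ for all $2\le r\le m$.

**Step 4: a persistent change is visible.** On that event, for each $2\le r\le m$ some arm has $|d_r(j)|\ge w/4$. Inside the window, $(\sqrt\phi)'\ge\kappa/(2\sqrt{32K})$. Since $\kappa/\tau=\Omega(1/(RL))$ by Lemma 8,

$$H_r^2=\Omega\Big(\frac{\kappa^2w^2}K\Big)=\Omega\Big(\frac K{R^2L^2}\Big).$$

Summing over $r$ and comparing with (10) gives

$$R=\Omega\Big(\frac{\sqrt{mK}}{\varepsilon L}\Big).\tag{11}$$

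If $m=n$, multiply (11) by the bound $R=\Omega(T\sqrt{K/n})$ from (8). This gives $R^2=\Omega(KT/(\varepsilon L))$.

Otherwise (11) reads $R=\Omega(K/(g\tau\varepsilon^2L^2))$. Multiplying by the bound $R^2=\Omega(KT\tau)$ from (8) gives

$$R^3=\Omega\Big(\frac{K^2T}{(b-1)\varepsilon^2L^2}\Big).$$

In both cases, together with $R=\Omega(\sqrt{KT})$, we conclude that $R=\Omega(\rho_b/L)$. ∎
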